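\documentclass{siamart171218}
\usepackage{amsfonts,amssymb,algorithm,algorithmic}
\newsiamthm{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\title{Pointwise Hessian Decay Forces an Active Subspace in Convex Optimization: A Sharp Threshold for Derivative-Free Methods with Short Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative-free methods for very large models regenerate their search directions from short seeds. Known dimension-free guarantees, however, require either fully random directions or one matrix that dominates the Hessian throughout a region. We determine when spectral decay makes both requirements unnecessary. Let $f$ be convex on $\R^n$, and suppose that at every point the $i$th Hessian eigenvalue is at most $Li^{-a}$, where $a>1$ and the eigenvectors may vary arbitrarily. We prove that on any ball of radius $\rho$, the function $f$ is within $\delta L\rho^2$ of a function of $\operatorname{poly}(1/\delta)$ linear forms, whatever the value of $n$. A stronger form of this theorem gives explicit seeded directions along which $f$ takes nearly the same values, in distribution, as along Gaussian directions. For $a>2$, it also shows that a trust-region method finds an $\varepsilon$-stationary point of a lower-bounded objective in $O(\varepsilon^{-2})$ expected evaluations, independently of $n$, with any isotropic directions that satisfy a small-ball condition. These results extend to differences of two such convex functions. Finally, consider convex minimization to a fixed small accuracy with a sufficiently large number of exact evaluations that does not grow with $n$. The seed length that is necessary and sufficient is $\Theta(\log n)$ for $a>2$, and $n^{2-a}$ up to logarithmic factors for $1<a\le2$.
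\end{abstract}

\section{Introduction}
\label{sec:intro}

Zeroth-order methods can fine-tune a model with $n\sim10^8$ parameters in a few thousand loss evaluations. MeZO \cite{mezo} and the subspace trust-region method \texttt{MpSub} \cite{mpsub} save memory by never storing a random direction: each one is rebuilt from an integer seed. Classical bounds grow linearly with $n$ \cite{ns}, and the usual explanation of the better observed behavior is that the Hessian has few large eigenvalues.

This explanation has two formal versions. The first assumes an \emph{envelope}, that is, a matrix of small trace that dominates the Hessian on a large ball or on all of $\R^n$ \cite{mezo,dpzero}. Related analyses of random subspace methods assume a fixed data matrix \cite{lp} or a fixed active subspace outside which the objective is constant \cite{cst,rembo}. In each case the important directions are assumed to stay in place. The second version bounds the spectrum at each point separately and lets the eigenvectors rotate \cite{yue}.

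The closest results to ours concern this pointwise version. Akiyama \cite{akiyama} proves dimension-free rates for the two-point Gaussian method under a pointwise trace-norm bound and shows that such a bound does not give an envelope. Peng, Tang, and Jia \cite{peng} also obtain a randomized upper bound under a pointwise condition, and they separate deterministic from randomized methods. These upper bounds use fully random directions. They do not cover directions generated from a seed, which form a finite set of Gaussian measure zero. The analysis of \texttt{MpSub} likewise assumes independent Gaussian vectors, although its implementation derives all directions from one base seed.

We therefore ask whether a pointwise condition can justify short seeds. For convex objectives whose Hessian eigenvalues satisfy $\lambda_i(\nabla^2f(x))\le Li^{-a}$ with $a>1$, the answer follows from a structure theorem. At any prescribed center and scale, there is one orthonormal basis in which the influence of the later coordinates decays polynomially (Theorem~\ref{thm:structure}). An approximate active subspace is thus a consequence of pointwise decay and need not be assumed. The theorem also holds for differences of two such functions.

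For $a>2$, we deduce a dimension-free complexity bound for a variant of \texttt{MpSub} with general isotropic directions, including seeded and rank-one directions (Theorem~\ref{thm:tr}). For every $a>1$, we construct seeded frames that imitate Gaussian frames on the whole function class (Theorem~\ref{thm:coupling}). We then prove lower bounds for all algorithms. They show that the seed length needed for dimension-free convex minimization changes at $a=2$, from about $n^{2-a}$ bits to $\Theta(\log n)$ bits (Theorem~\ref{thm:threshold}). All results concern deterministic objectives with exact evaluations.

The structure theorem is in the spirit of the cylinder theorem of Hartman and Nirenberg \cite{hn}, which concerns exactly degenerate curvature. Its proof joins two classical arguments: Aleksandrov's estimate for the image of a gradient map \cite{gutierrez}, and the method of Milman and Pisier \cite{mp,pisier} for passing from volumes to Gaussian averages. The use of limited independence in sketches follows \cite{cw}, and the analysis of the radius follows the theory of probabilistic models \cite{grvz}.

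\section{Seeded Subspace Methods}
\label{sec:method}

We consider the problem $\min_{x\in\R^n}f(x)$ with access to values of $f$ only. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

\subsection{Subspace construction}
\label{subsec:construction}

For an integer $m\ge2$, put $\ell=\lceil\log_2(2m)\rceil$. The \emph{seeded matrix} $D_m\in\R^{n\times m}$ has entries $\pm m^{-1/2}$ whose signs are uniform and $4\ell$-wise independent. To produce a sign, one evaluates a random polynomial of degree less than $4\ell$ over a binary field at the index of the entry and keeps one bit; see, e.g., \cite{abi}. The seed has $4\ell\lceil\log_2(nm)\rceil$ bits, and every entry can be regenerated from it.

The \emph{seeded frame} with $p$ columns is
\begin{equation}
\label{eq:frame}
Z=D_m\widehat\Gamma\in\R^{n\times p}.
\end{equation}
Here $\widehat\Gamma$ is a rounded version of an $m\times p$ standard Gaussian matrix $\Gamma$ that is independent of $D_m$. To round an entry, we divide $\R$ into $2^b$ intervals of equal Gaussian measure and replace the entry by its conditional mean on its interval. Some $b=O(\log m)$ gives $\E|\widehat\Gamma_{ij}-\Gamma_{ij}|\le1/m$. Hence $Z$ is determined by $O(mp\log m+\log m\log(nm))$ random bits. Neither construction depends on $f$.

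\subsection{Trial step and radius update}

Algorithm~\ref{alg:tr} uses the central differences, linear model, and safeguarded ratio test of \texttt{MpSub} \cite{mpsub}. It allows general directions, absorbs the factor $n^{-1/2}$ into the radius, and does not cap the radius. Momentum enters through a separate trial point instead of a column of the frame. An iteration costs $2p+2$ evaluations.

\begin{algorithm}[htbp]
\caption{Subspace trust-region method with general directions}
\label{alg:tr}
\begin{algorithmic}[1]
\STATE{\textbf{Input.} $x_0\in\R^n$, $\Delta_0>0$, $\eta\in(0,1)$, $\kappa>0$, and $p\ge1$. Set $u_0=0$.}
\FOR{$k=0,1,2,\ldots$}
\STATE{Draw a frame $Z_k=[z_1,\ldots,z_p]$.}
\STATE{Set $g_i=\bigl(f(x_k+\Delta_kz_i)-f(x_k-\Delta_kz_i)\bigr)/(2\Delta_k)$ for $i=1,\ldots,p$.}
\STATE{Set $x^+=x_k-\Delta_kZ_kg/\|g\|$, or $x^+=x_k$ if $g=0$.}
\STATE{Let $x_{k+1}$ be a point of least value among $x_k$, $x^+$, and $x^++u_k$.}
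\STATE{Set $u_{k+1}=x_{k+1}-x_k$ if this is nonzero, and $u_{k+1}=u_k$ otherwise.}
\IF{$\|g\|\ge\kappa\Delta_k$ and $f(x_k)-f(x^+)\ge\eta\Delta_k\|g\|$}
\STATE{$\Delta_{k+1}=2\Delta_k$. \hfill\textit{(successful)}}
\ELSE
\STATE{$\Delta_{k+1}=\Delta_k/2$. \hfill\textit{(unsuccessful)}}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We require that, for some $\alpha>0$ and conditionally on the past,
\begin{equation}
\label{eq:directions}
\E z_iz_i^\top\preceq I\quad(1\le i\le p),
\qquad
\mathbb P\bigl(\|Z_k^\top v\|\ge\alpha\|v\|\bigr)\ge\tfrac78\quad(v\in\R^n).
\end{equation}
Suppose, for example, that the entries of $Z_k$ are $4$-wise independent signs, which takes $O(\log(np))$ fresh bits per iteration. For a unit vector $v$, the variable $\|Z_k^\top v\|^2$ has mean $p$ and variance at most $2p$. Chebyshev's inequality gives \eqref{eq:directions} with $\alpha=1$ when $p\ge18$. If $x$ is a matrix and the $z_i$ are independent outer products of two standard Gaussian vectors, the variance is at most $8p$, and $p\ge66$ suffices.

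\section{Theoretical Analysis}
\label{sec:analysis}

We first prove the structure theorem, then derive the upper bounds from it, and finally prove the lower bounds. Throughout, $a>1$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $a$ and may change from line to line. Eigenvalues of Hessians are listed in nonincreasing order.

\begin{assumption}
\label{ass:decay}
We have $f=f_+-f_-$, where $f_+$ and $f_-$ are convex and twice continuously differentiable on $\R^n$, and
\begin{equation}
\label{eq:decay}
\lambda_i\bigl(\nabla^2f_\pm(x)\bigr)\le Li^{-a},\qquad x\in\R^n,\quad 1\le i\le n.
\end{equation}
\end{assumption}

The main case is $f_-=0$. Up to a constant factor in $L$, the assumption also covers a nonconvex $f$ whose Hessian singular values satisfy \eqref{eq:decay}, provided that $\nabla^2f\succeq-A$ for one matrix $A\succeq0$ with the same decay.

Assumption~\ref{ass:decay} does not give an envelope of small trace, even for convex $f$ and large $a$. For $n\ge2$, consider
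\[
f(x)=\tfrac14Ln^{-a}\|x\|^2+\sum_{j=1}^n\chi_j(x)\,\phi\bigl(e_j^\top(x-y_j)\bigr).
\]
Here the $\chi_j$ are smooth bumps with values in $[0,1]$, disjoint compact supports, and $\chi_j=1$ near $y_j$. The function $\phi$ satisfies $\phi(0)=\phi'(0)=0$ and $0\le\phi''\le\phi''(0)=L/2$. If $\phi''$ is supported on a short enough interval, the terms containing derivatives of $\chi_j$ are arbitrarily small, so $f$ is convex and satisfies \eqref{eq:decay}. Yet every matrix that dominates all its Hessians has trace at least $nL/2$.

We write $G$ for a standard Gaussian vector in $\R^n$, and $G_E$ for one in a subspace $E$. We repeatedly use the following consequence of Jensen's inequality. For centered Gaussian vectors $X,Y$ and a convex function $\varphi$,
\begin{equation}
\label{eq:comparison}
\operatorname{Cov}X\preceq\operatorname{Cov}Y
\quad\Longrightarrow\quad
\E\varphi(X)\le\E\varphi(Y).
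\end{equation}

\subsection{Pointwise decay and fixed subspaces}

Fix a center $\bar x$ and a scale $\rho>0$, and define the remainder
\[
B(x)=f(\bar x+x)-f(\bar x)-\nabla f(\bar x)^\top x.
\]
For a norm $N$ and a subspace $E$, let $K_E=\{x\in E:N(x)\le1\}$, and let $K_E^\circ$ be its polar body in $E$. We write $|\cdot|$ for volume in $E$. The first lemma turns the pointwise condition into a statement about a single norm.

\begin{lemma}[Volume estimate]
\label{lem:volume}
Suppose Assumption~\ref{ass:decay} holds. There is a norm $N\le\|\cdot\|$ on $\R^n$ such that
\begin{equation}
\label{eq:lipschitz}
|B(x)-B(y)|\le20L\rho\,N(x-y)\qquad\text{whenever }N(x),N(y)\le\rho,
\end{equation}
and, for every subspace $E$ of dimension $d\ge1$,
\begin{equation}
\label{eq:volume}
\bigl(|K_E^\circ|/|K_E|\bigr)^{1/d}\le Cd^{-a}.
\end{equation}
\end{lemma}

\begin{proof}
Let $B_\pm\ge0$ be the remainders of $f_\pm$, and put
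\[
S(x)=B_+(x)+B_+(-x)+B_-(x)+B_-(-x)+\tfrac12Ln^{-a}\|x\|^2.
\]
This function is even and strongly convex, and $0\le S(x)\le\frac52L\|x\|^2$. Weyl's inequalities give
\[
\lambda_i(\nabla^2S(x))\le4L\lceil i/4\rceil^{-a}+Ln^{-a}\le CLi^{-a}.
\]
The set $\Omega=\{S\le10L\rho^2\}$ is a symmetric convex body that contains the Euclidean ball of radius $2\rho$. Define $N$ by $\Omega=\{N\le2\rho\}$. Then $N\le\|\cdot\|$.

If $N(x),N(v)\le\rho$, then $x+v\in\Omega$, and convexity gives
\[
\nabla B_\pm(x)^\top v\le B_\pm(x+v)-B_\pm(x)\le10L\rho^2.
\]
Thus $B_+$ and $B_-$ are $10L\rho$-Lipschitz with respect to $N$ on the convex set $\{N\le\rho\}$. This proves \eqref{eq:lipschitz}.

Now let $y$ lie in the interior of $K_E^\circ$. On the boundary of $\Omega\cap E=2\rho K_E$, we have $5L\rho\,y^\top x<10L\rho^2=S(x)$. The function $S(x)-5L\rho\,y^\top x$ vanishes at the origin, so it attains its minimum over $2\rho K_E$ at an interior point. Hence the image of $2\rho K_E$ under the gradient of $S|_E$ contains the interior of $5L\rho K_E^\circ$. By eigenvalue interlacing, the Jacobian determinant of this gradient map is at most $(CL)^d(d!)^{-a}$. The area formula gives
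\[
(5L\rho)^d|K_E^\circ|\le(CL)^d(d!)^{-a}(2\rho)^d|K_E|,
\]
and \eqref{eq:volume} follows from $d!\ge(d/e)^d$.
\end{proof}

The determinant does not depend on the eigenvectors, which is why their rotation plays no role in \eqref{eq:volume}. To recover fixed directions from this estimate, we use two facts from convex geometry.

The first is the $\ell$-position theorem of Figiel, Tomczak-Jaegermann, and Pisier \cite{ft}, \cite[Chapters~2 and~3]{pisier}. For every norm $N$ on a $d$-dimensional Euclidean space $E$, with dual norm $N^*$, there is a positive definite operator $U$ on $E$ such that
\begin{equation}
\label{eq:ell}
\E N(UG_E)\cdot\E N^*(U^{-1}G_E)\le Cd\log(2d).
\end{equation}
(Positive definiteness is obtained by polar decomposition.)

The second concerns a symmetric convex body $A\subset\R^h$ whose support function has mean $w$ on the unit sphere. Let $V_h$ be the volume of the unit ball. Urysohn's inequality \cite[Chapter~1]{pisier} gives $|A|\le w^hV_h$. Polar coordinates and Jensen's inequality give $|A^\circ|\ge w^{-h}V_h$. Since $\E\|G_{\R^h}\|\ge\sqrt{h/2}$, it follows that
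\begin{equation}
\label{eq:urysohn}
\bigl(|A^\circ|/|A|\bigr)^{1/h}\ge w^{-2}\ge\frac h2\Bigl(\E\max_{x\in A}x^\top G_{\R^h}\Bigr)^{-2}.
\end{equation}

For $d\ge1$, define
\[
\theta_d=d^{(1-a)/2}\log(2d).
\]

\begin{lemma}[Halving]
\label{lem:halving}
Suppose $N$ satisfies \eqref{eq:volume}. Every subspace $E$ of dimension $d\ge1$ contains a subspace $F$ of dimension $\lceil d/2\rceil$ with $\E N(G_F)\le C\theta_d$.
\end{lemma}

\begin{proof}
Take $U$ from \eqref{eq:ell}, and call the two expectations there $\beta_1$ and $\beta_2$, in that order. Let $\mu_1\le\cdots\le\mu_d$ be the eigenvalues of $U$, and put $h=\lceil d/2\rceil$. Let $E'$ be spanned by the first $h$ eigenvectors and $F$ by the last $h$.

Consider the body $A=U^{-1}K_{E'}$ in $E'$, whose polar is $A^\circ=UK_{E'}^\circ$. Since $K_{E'}\subset K_E$, \eqref{eq:comparison} gives
\[
\E\max_{x\in A}x^\top G_{E'}\le\E N^*(U^{-1}G_{E'})\le\beta_2.
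\]
Combining \eqref{eq:urysohn} with \eqref{eq:volume}, we obtain
\[
\frac{h}{2\beta_2^2}
\le\Bigl(\frac{|A^\circ|}{|A|}\Bigr)^{1/h}
=(\mu_1\cdots\mu_h)^{2/h}\Bigl(\frac{|K_{E'}^\circ|}{|K_{E'}|}\Bigr)^{1/h}
\le C\mu_h^2h^{-a}.
\]
Thus $\mu_h\ge ch^{(1+a)/2}/\beta_2$. Because $d-h+1\ge h$, every eigenvalue of $U$ on $F$ is at least $\mu_h$. By \eqref{eq:comparison} and \eqref{eq:ell},
\[
\E N(G_F)\le\beta_1/\mu_h\le C\beta_1\beta_2h^{-(1+a)/2}\le C\theta_d.
\]
\end{proof}

Given an orthonormal basis, let $P_d$ be the orthogonal projector onto its first $d$ vectors, with $P_d=I$ for $d\ge n$. Put $P_d^\perp=I-P_d$ and $Q_j=P_{2^{j+1}}-P_{2^j}$ for $j\ge0$. The rank of $Q_j$ is at most $2^j$.

\begin{theorem}[Fixed basis]
\label{thm:structure}
Suppose Assumption~\ref{ass:decay} holds. For every center $\bar x$ and scale $\rho>0$, there are an orthonormal basis and a norm $N\le\|\cdot\|$ such that \eqref{eq:lipschitz} holds and, for all $d\ge1$ and $x\in\R^n$,
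\begin{equation}
\label{eq:tail}
\E N(P_d^\perp G)\le C\theta_d,
\qquad
N(P_d^\perp x)\le C\theta_d\|x\|.
\end{equation}
In particular, $\E N(G)\le C$.
\end{theorem}

\begin{proof}
Take $N$ from Lemma~\ref{lem:volume}, and set $E_0=\R^n$. Given $E_i\ne\{0\}$, choose $F_i\subset E_i$ by Lemma~\ref{lem:halving}, and let $E_{i+1}$ be its orthogonal complement in $E_i$. The dimensions satisfy $n_{i+1}=\lfloor n_i/2\rfloor$. Choose a basis whose first $n_i$ vectors span $E_i$ for every $i$.

The range of $P_d^\perp$ lies in the sum of the $F_i$ with $n_i>d$. Each interval $[2^jd,2^{j+1}d)$ contains at most one $n_i$. Therefore \eqref{eq:comparison}, the triangle inequality, and $a>1$ give
\[
\E N(P_d^\perp G)\le C\sum_{i:\,n_i>d}\theta_{n_i}\le C\theta_d.
\]
If $v$ is a unit vector in the range of $P_d^\perp$, then \eqref{eq:comparison} gives $\sqrt{2/\pi}\,N(v)\le\E N(P_d^\perp G)$. This proves the second inequality in \eqref{eq:tail}. Finally, $N(G)\le\|P_1G\|+N(P_1^\perp G)$.
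\end{proof}

The dependence on $n$ in the remaining upper bounds is carried by
\begin{equation}
\label{eq:omega}
\omega_n=\sum_{j\ge0:\,2^j\le n}(j+1)2^{j(2-a)/2}\le
\begin{cases}
C,&a>2,\\
C\log^2(2n),&a=2,\\
Cn^{1-a/2}\log(2n),&1<a<2.
\end{cases}
\end{equation}

\begin{corollary}[Active subspace and isotropic directions]
\label{cor:active}
In the setting of Theorem~\ref{thm:structure}, for every $d\ge1$ there is an orthogonal projector $P$ of rank at most $d+1$ such that
\begin{equation}
\label{eq:ridge}
|f(\bar x+x)-f(\bar x+Px)|\le CL\rho^2\theta_d\qquad\text{for all }\|x\|\le\rho.
\end{equation}
Moreover, every random vector $z$ with $\E zz^\top\preceq I$ satisfies
\begin{equation}
\label{eq:isotropic}
\bigl(\E N(z)^2\bigr)^{1/2}\le C\omega_n.
\end{equation}
\end{corollary}

\begin{proof}
Let $P$ project onto the span of $\nabla f(\bar x)$ and the first $d$ basis vectors. The left side of \eqref{eq:ridge} equals $|B(x)-B(Px)|$, and $x-Px$ lies in the range of $P_d^\perp$. Now apply \eqref{eq:lipschitz} and \eqref{eq:tail}.

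For \eqref{eq:isotropic}, note that $N(z)\le\|P_1z\|+C\sum_j\theta_{2^j}\|Q_jz\|$ and $\E\|Q_jz\|^2\le2^j$. Minkowski's inequality completes the proof.
\end{proof}

\subsection{Trust-region complexity}

For $a>2$, the bound \eqref{eq:isotropic} does not depend on $n$. Second moments then control the model error, and no Gaussian structure is needed.

\begin{theorem}[Dimension-free complexity]
\label{thm:tr}
Suppose Assumption~\ref{ass:decay} holds with $a>2$, that $f\ge f_{\rm low}$, and that the frames satisfy \eqref{eq:directions}. Let $k_\varepsilon$ be the first iteration of Algorithm~\ref{alg:tr} with $\|\nabla f(x_k)\|\le\varepsilon$. Then
\[
\E k_\varepsilon\le\frac{16\,(f(x_0)-f_{\rm low})}{\eta\kappa\Delta_\varepsilon^2}
+2\Bigl|\log_2\frac{\Delta_0}{\Delta_\varepsilon}\Bigr|+2,
\qquad
\Delta_\varepsilon=\frac{\alpha\varepsilon}{\kappa+Cp^{3/2}L/(1-\eta)}.
\]
\end{theorem}

\begin{proof}
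Condition on the past at an iteration $k<k_\varepsilon$. Let $C_0$, depending only on $a$, bound the right side of \eqref{eq:isotropic}. Apply Theorem~\ref{thm:structure} with $\bar x=x_k$ and $\rho=C_0\sqrt{8p}\,\Delta_k$. Put $\hat g=Z_k^\top\nabla f(x_k)$. By Markov's inequality and \eqref{eq:directions}, with probability at least $3/4$,
\[
\sum_{i=1}^pN(z_i)^2\le8pC_0^2
\qquad\text{and}\qquad
\|\hat g\|\ge\alpha\varepsilon.
\]
On this event, $\|s\|\le\Delta_k$ implies $N(Z_ks)\le\rho$. Hence \eqref{eq:lipschitz} gives $|B(Z_ks)|\le\Lambda\Delta_k^2$ with $\Lambda=160C_0^2pL$. It follows that
\[
\|g-\hat g\|\le\sqrt p\,\Lambda\Delta_k,
\qquad
f(x_k)-f(x^+)\ge\Delta_k\|g\|-2\sqrt p\,\Lambda\Delta_k^2.
\]
Set $\Delta_\varepsilon=\alpha\varepsilon/(\kappa+3\sqrt p\,\Lambda/(1-\eta))$. If $\Delta_k\le\Delta_\varepsilon$, the first inequality gives $\|g\|\ge(\kappa+2\sqrt p\,\Lambda/(1-\eta))\Delta_k$, and the second then shows that the iteration is successful.

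Choose $\bar\Delta\in(\Delta_\varepsilon/2,\Delta_\varepsilon]$ such that $Y_k=\log_2(\Delta_k/\bar\Delta)$ is an integer, and define
\[
\Psi_k=\frac{2(f(x_k)-f_{\rm low})}{\eta\kappa\bar\Delta^2}+|Y_k|\ge0.
\]
The first term never increases. It decreases by at least $2$ at a successful iteration with $Y_k\ge0$. If $Y_k\ge1$, then $\Psi_k$ therefore decreases by at least $1$ in either outcome. If $Y_k=0$, its conditional expected change is at most $1-2\cdot\frac34=-\frac12$. If $Y_k\le-1$, that change is at most $\frac14-\frac34=-\frac12$. Summing over $k<k_\varepsilon$ gives $\E k_\varepsilon\le2\Psi_0$, which implies the stated bound.
\end{proof}

\subsection{Seeded frames}

We next treat every $a>1$, and we count all random bits used in a run.

\begin{lemma}[Seeded matrix]
\label{lem:matrix}
Let $D=D_m$, and let $Q$ be a fixed orthogonal projector of rank at most $d$. Then $\E\|QD\|\le C(1+\sqrt{d/m})$. If $d\le m$, then also
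\[
\E\|QDD^\top Q-Q\|\le C\sqrt{(d+\ell)/m}.
\]
\end{lemma}

\begin{proof}
Put $X=QDD^\top Q-Q$, and suppose first that all signs are independent. The covariance bound for isotropic sub-Gaussian vectors \cite[Theorem~4.6.1]{vershynin} states that, with probability at least $1-2e^{-t^2}$,
\[
\|X\|\le C\max\{\nu,\nu^2\},\qquad\nu=(\sqrt d+t)/\sqrt m.
\]
Integration gives
\[
\bigl(\E\|X\|^{2\ell}\bigr)^{1/(2\ell)}\le C\Bigl(\sqrt{(d+\ell)/m}+(d+\ell)/m\Bigr).
\]
The quantities $\tr X^{2\ell}$ and $\tr(QDD^\top Q)^{2\ell}$ are polynomials of degree $4\ell$ in the signs. Their expectations are therefore unchanged under $4\ell$-wise independence. A symmetric matrix $Y$ of rank at most $m$ satisfies
\[
\|Y\|\le(\tr Y^{2\ell})^{1/(2\ell)}\le2\|Y\|.
\]
Apply this to $Y=QDD^\top Q$ and, when $d\le m$, to $Y=X$. Both claims follow, since $\ell\le m$.
\end{proof}

The next result compares the two functions that a subspace method sees along seeded and Gaussian directions.

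\begin{theorem}[Seeded frames imitate Gaussian frames]
\label{thm:coupling}
Let $p\ge1$ and $\delta\in(0,1/2]$. There is a choice of $m$, depending only on $a,n,p,\delta$, for which the frame \eqref{eq:frame} uses at most
\[
(p/\delta)^C\,\omega_n^2\log(2n)
\]
random bits and has the following property. For every $f$ satisfying Assumption~\ref{ass:decay}, every $\bar x$, and every $\sigma>0$, it can be coupled with an $n\times p$ standard Gaussian matrix $\mathbf G$ so that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:coupling}
\sup_{\|s\|_1\le\sigma}|f(\bar x+Zs)-f(\bar x+\mathbf Gs)|
\le\delta\bigl(L\sigma^2+\sigma\|\nabla f(\bar x)\|\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $C_0$ be the bound on $\E N(G)$ in Theorem~\ref{thm:structure}. Put $A=1+2C_0p/\delta$, and apply that theorem with $\rho=A\sigma$. Let $v$ be a unit vector with $\nabla f(\bar x)=\|\nabla f(\bar x)\|v$, and define $N'(x)=N(x)+|v^\top x|$. Let $d$ be a power of two with $d+1\le m$. Let $P$ project onto the span of $v$ and the first $d$ basis vectors. Write $D=D_m$ and $W=DD^\top$.

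We first couple a column $z=D\gamma$ of $D\Gamma$ with a standard Gaussian vector $G$. Given $D$, the vectors $Pz$ and $(PWP)^{1/2}G$ have the same law, so we may couple them to be equal. Since $|\sqrt t-1|\le|t-1|$ for $t\ge0$, Lemma~\ref{lem:matrix} gives
\[
\E\|P(z-G)\|\le\sqrt{d+1}\;\E\|PWP-P\|\le C\sqrt{d(d+\ell)/m}.
\]
Given $D$, the vector $Q_jz$ is Gaussian with covariance at most $\|Q_jD\|^2P_{2^j}^\perp$. By \eqref{eq:comparison}, \eqref{eq:tail}, and Lemma~\ref{lem:matrix},
\[
\E N(P_d^\perp z)\le C\sum_{j:\,d\le2^j\le n}\theta_{2^j}\bigl(1+\sqrt{2^j/m}\bigr)
\le C\bigl(\theta_d+\omega_n/\sqrt m\bigr).
\]
We also have $\E N(P_d^\perp G)\le C\theta_d$ and
\[
N'(z-G)\le2\|P(z-G)\|+N(P_d^\perp z)+N(P_d^\perp G).
\]

Now let $\hat z=D\hat\gamma$ be the corresponding column of $Z$. By \eqref{eq:isotropic}, each column of $D$ has expected $N'$-norm at most $C\omega_n/\sqrt m$. The $m$ rounding errors are independent of $D$, and each has mean absolute value at most $1/m$. Thus $\E N'(\hat z-z)\le C\omega_n/\sqrt m$. Altogether,
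\begin{equation}
\label{eq:column}
\E N'(\hat z-G)\le C\Bigl(\theta_d+\sqrt{d(d+\ell)/m}+\omega_n/\sqrt m\Bigr).
\end{equation}
Put $\delta'=\delta/(20A)$. By choosing first $d\le(p/\delta)^C$ and then $m\le(p/\delta)^C\omega_n^2$, we can make the right side of \eqref{eq:column} at most $\delta\delta'/(2p)$. The bit count follows from Section~\ref{subsec:construction}.

Carry out this coupling independently for the $p$ columns, given $D$. The resulting matrix $\mathbf G=[G_1,\ldots,G_p]$ is standard Gaussian. By Markov's inequality, with probability at least $1-\delta$,
\[
N(G_i)\le A-1\quad\text{and}\quad N'(\hat z_i-G_i)\le\delta'\qquad(1\le i\le p).
\]
On this event, $\|s\|_1\le\sigma$ implies $N(Zs),N(\mathbf Gs)\le\rho$ and $N'(Zs-\mathbf Gs)\le\sigma\delta'$. By \eqref{eq:lipschitz}, the difference in \eqref{eq:coupling} is at most $(\|\nabla f(\bar x)\|+20LA\sigma)\sigma\delta'$, as required.
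\end{proof}

The theorem applies to any method that accesses its directions only through values $f(\bar x+Zs)$ with $\|s\|_1\le\sigma$, however adaptively it chooses $s$. On the event \eqref{eq:coupling}, a run with seeded directions is a run with Gaussian directions and small evaluation errors.

We now turn to convex minimization. Let $\mathcal F$ be the class of functions that satisfy Assumption~\ref{ass:decay} with $f_-=0$ and have a minimizer $x^*$ with $\|x^*\|\le R$. Write $f^*=f(x^*)$, and assume that
\[
M=LR^2/\varepsilon\ge16.
\]
A \emph{$(T,r)$-algorithm} draws $r$ uniform bits. It then proceeds by deterministic Borel rules, makes at most $T$ exact evaluations at arbitrary points, and returns a point $\hat x$. It \emph{solves} $\mathcal F$ if $f(\hat x)\le f^*+\varepsilon$ with probability at least $2/3$ for every $f\in\mathcal F$.

We use Protasov's deterministic method \cite{protasov} inside the subspace. For a continuous convex function $\varphi$ on an $m$-dimensional convex body and $\delta\le1/2$, it finds a point with error at most $\delta(\max\varphi-\min\varphi)$ from $O(m^2\log^2(m/\delta))$ values.

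\begin{theorem}[One seed for the whole run]
\label{thm:upper}
\begin{enumerate}
\item[(i)] If $a>2$, there is $m\le C(M\log^2M)^{1/(a-1)}$ such that, for every $f\in\mathcal F$, the range of $D_m$ contains an $\varepsilon/2$-minimizer with probability at least $0.9$. The class $\mathcal F$ is solved with $T\le Cm^2\log^2M$ and $r\le C\log M\log(nM)$.
\item[(ii)] For every $a>1$, the class $\mathcal F$ is solved with $T\le CM^2\log^2M$ and $r\le M^C\omega_n^2\log(2n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Theorem~\ref{thm:structure} with $\bar x=x^*$ and $\rho=R/\sqrt{40M}$. Since $\nabla f(x^*)=0$,
\begin{equation}
\label{eq:sublevel}
N(w)\le\rho\quad\Longrightarrow\quad f(x^*+w)\le f^*+\varepsilon/2.
\end{equation}
Let $d$ be a power of two, let $m=C_1d$ for a large integer constant $C_1$, and write $D=D_m$. Lemma~\ref{lem:matrix} and Markov's inequality show that, with probability at least $0.9$,
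\[
\|P_dDD^\top P_d-P_d\|\le\tfrac12,
\qquad
\sum_{j:\,2^j\ge d}\theta_{2^j}\|Q_jD\|\le C\theta_d.
\]
The second bound uses $\sum_{2^j\ge d}\theta_{2^j}\sqrt{2^j/d}\le C\theta_d$, which holds because $a>2$. On this event, \eqref{eq:tail} gives
\[
N\bigl(P_d^\perp(Ds-x^*)\bigr)\le CR\theta_d\le\rho/2\qquad\text{for all }\|s\|\le2R,
\]
for a suitable $d\le C(M\log^2M)^{1/(a-1)}$.

The first bound provides $s^*$ with $P_dDs^*=P_dx^*$ and $\|s^*\|\le\sqrt2R$. By \eqref{eq:sublevel}, $f(Ds^*)\le f^*+\varepsilon/2$. For any $\|s\|\le2R$, put $w=Ds-x^*$. Then $\|P_dw\|\le4R$, and convexity gives
\[
f(Ds)\le\tfrac12f(x^*+2P_dw)+\tfrac12f(x^*+2P_d^\perp w)\le f^*+CLR^2.
\]
It remains to apply Protasov's method to $s\mapsto f(Ds)$ on this ball with relative accuracy $c/M$.

(ii) We may assume $x^*\ne0$ in the following calculation, since otherwise $s^*=0$ is optimal. Let $\mathbf G$ be an $n\times p$ standard Gaussian matrix, and put $s^*=\mathbf G^\top x^*/p$. Then $\E\|s^*\|_1\le R$ and $\E\|s^*\|^2\le R^2/p$. Moreover,
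\[
\mathbf Gs^*=\xi x^*+\|s^*\|G',
\]
where $\xi$ has law $\chi_p^2/p$ and $G'$ is a standard Gaussian vector in $(x^*)^\perp$, independent of $(\xi,s^*)$. Since $a>1$, we have $\tr\nabla^2f\le CL$. The heat equation and \eqref{eq:comparison} give $\E f(y+tG_E)\le f(y)+CLt^2$ for all $y$, $t$, and $E$. Consequently,
\[
\E f(\mathbf Gs^*)-f^*\le\tfrac12LR^2\,\E(\xi-1)^2+CL\,\E\|s^*\|^2\le CLR^2/p.
\]

Take $p=\lceil CM\rceil$ and $\sigma=100R$. With probability at least $0.98$, we have $\|s^*\|_1\le\sigma$ and $f(\mathbf Gs^*)\le f^*+\varepsilon/4$. The maximum of $f(\mathbf Gs)-f^*$ over $\|s\|_1\le\sigma$ is attained at one of $2p$ vertices, and the expected value at each vertex is at most $CLR^2$. This maximum is therefore at most $CpLR^2$ with probability at least $0.99$.

Apply Theorem~\ref{thm:coupling} with $\bar x=0$ and $\delta=c/M\le0.01$. Since $\|\nabla f(0)\|\le LR$, we can choose $c$ so that the error in \eqref{eq:coupling} is at most $\varepsilon/4$. With probability at least $0.96$, the convex function $s\mapsto f(Zs)$ on the $\ell_1$ ball then has minimum at most $f^*+\varepsilon/2$ and oscillation at most $CM^2\varepsilon$. Protasov's method completes the proof.
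\end{proof}

\subsection{Lower bounds and the threshold}

On a given objective, an algorithm with a short seed can visit only finitely many points. We show that a function with small Hessian trace can agree with $\|x\|^2$ at all of them. The proof uses the standard $\ell_q$ smoothing of a maximum and the iteration that defines a least superharmonic majorant.

\begin{lemma}[Interpolation with small trace]
\label{lem:interpolation}
\begin{enumerate}
\item[(i)] For unit vectors $v_1,\ldots,v_J$ and $\zeta>0$, there is a smooth convex function $\Phi$ of the numbers $v_j^\top w$ such that
\[
\Phi(w)\ge\max_j(v_j^\top w)^2,\qquad\min\Phi=\Phi(0)=\zeta,\qquad\tr\nabla^2\Phi\le C\log(2J).
\]
\item[(ii)] For a set $X\subset\R^n$ of $J$ points containing $0$, there is a smooth convex function $\psi\ge0$ with $\psi(x)=\|x\|^2$ on $X$ and $\tr\nabla^2\psi\le C\log(2J)$ everywhere.
\end{enumerate}
\end{lemma}

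\begin{proof}
(i) Let $q$ be the least even integer with $q\ge\max\{2,\log J\}$. Put $\Phi=\Sigma^{2/q}$, where $\Sigma(w)=\zeta^{q/2}+\sum_j(v_j^\top w)^q$. This is a squared norm of an affine map, so it is convex. Dropping a negative semidefinite term from the Hessian and applying H\"older's inequality gives
\[
\tr\nabla^2\Phi\le2(q-1)\Sigma^{2/q-1}\sum_j(v_j^\top w)^{q-2}\le2qJ^{2/q}\le2e^2q.
\]

(ii) We may assume $J\ge2$. Let $8\delta$ be the least distance between two points of $X$. For $y\in X$, put $l_y(x)=2y^\top x-\|y\|^2$, and let $h_0=\max_{y\in X}l_y\ge0$.

Fix $y\in X$ and a point $x$ with $\|x-y\|\le2\delta$. Write another point of $X$ as $y'=y+tv$, where $\|v\|=1$ and $t\ge8\delta$. For every $w$,
\[
l_{y'}(x+w)-l_y(x+w)=2t\,v^\top(x+w-y)-t^2\le2t\,v^\top w-\tfrac12t^2\le2(v^\top w)^2.
\]
Apply (i) to these directions $v$. The function $H=l_y+2\Phi(\cdot-x)$ satisfies $H\ge h_0$, $H(x)=l_y(x)+2\zeta$, and $\tr\nabla^2H\le\tau$, where $\tau=C\log(2J)$.

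Let $\mathcal S_t$ and $\mathcal A_t$ denote averaging over spheres and balls of radius $t$. For smooth $\varphi$, the divergence theorem gives
\begin{equation}
\label{eq:mean}
\mathcal S_\delta\varphi-\varphi=\frac1n\int_0^\delta t\,\mathcal A_t(\tr\nabla^2\varphi)\,dt.
\end{equation}
Put $\beta=\tau\delta^2/(2n)$, and define $h_{i+1}=\max\{h_0,\mathcal S_\delta h_i-\beta\}$. These functions are convex and nondecreasing in $i$. By \eqref{eq:mean}, $\mathcal S_\delta H-\beta\le H$, so $h_i\le H$ by induction. The limit $h$ is therefore finite and convex, and $\mathcal S_\delta h-h\le\beta$. Since $x$, $y$, and $\zeta$ were arbitrary, $h=l_y$ within distance $2\delta$ of each $y\in X$.

Let $\tilde h$ be the convolution of $h$ with a smooth radial probability density supported in the ball of radius $\delta$. Set
\[
\psi=\frac{2}{\delta^2}\int_0^\delta t\,\mathcal A_t\tilde h\,dt.
\]
This function is smooth, convex, and nonnegative. Radial averaging preserves affine functions, so $\psi(y)=l_y(y)=\|y\|^2$ for $y\in X$. Finally, \eqref{eq:mean} gives $\tr\nabla^2\psi=(2n/\delta^2)(\mathcal S_\delta\tilde h-\tilde h)\le\tau$.
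\end{proof}

\begin{proposition}[Lower bounds]
\label{prop:lower}
If a $(T,r)$-algorithm solves $\mathcal F$, then
\begin{equation}
\label{eq:lower}
2^r(T+1)\ge n
\qquad\text{and}\qquad
T+1\ge c\min\Bigl\{n,\frac{Mn^{2-a}}{r+\log(T+2)}\Bigr\}.
\end{equation}
Suppose next that a random linear subspace of dimension at most $m\ge1$ is determined by $r$ bits alone, and that for every $f\in\mathcal F$ it contains an $\varepsilon$-minimizer with probability at least $2/3$. Then
\begin{equation}
\label{eq:lowerdim}
m\ge c\min\bigl\{n,(M/(r+1))^{1/(a-1)}\bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Rescale so that $R=\varepsilon=1$ and $L=M$. All hard functions have the form
\begin{equation}
\label{eq:hard}
f(x)=4(1-b^\top x)^2+\varphi(x-b),\qquad\|b\|=1,
\end{equation}
where $\varphi\ge0$ is smooth and convex with $\varphi(0)=0$. Thus $f^*=f(b)=0$. Suppose that $\nabla^2\varphi$ has rank at most $d$ and trace at most $\frac12Md^{1-a}$ everywhere. Then $\lambda_1(\nabla^2f)\le8+M/2\le M$. For $2\le i\le d$, interlacing gives
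\[
\lambda_i(\nabla^2f)\le\frac{Md^{1-a}}{2(i-1)}\le Mi^{-a}.
\]
Hence $f\in\mathcal F$ if, in addition, $f$ depends only on the first $d$ coordinates.

\emph{First bound.} Run the algorithm on every seed, answering each query with $4$. This produces at most $2^r(T+1)$ query and output points. If that number is less than $n$, choose $b$ orthogonal to all of them, and take $\varphi=0$. All answers are then correct, and every output has error $4$.

\emph{Second bound.} We may assume $T+1\le n$. Let $\tau=C(r+\log(T+2))$ dominate the trace bound of Lemma~\ref{lem:interpolation}(ii) for $2^r(T+1)+1$ points. Put $\lambda=\min\{1,Mn^{1-a}/(2\tau)\}$ and
\[
F_b(x)=4(1-b^\top x)^2+\lambda\|x-b\|^2.
\]
For a fixed unit vector $b$, collect the query and output points of all $2^r$ runs on $F_b$, add the point $b$, and translate the set by $-b$. Take $\psi$ from Lemma~\ref{lem:interpolation}(ii), and set $\varphi=\lambda\psi$ in \eqref{eq:hard}. The resulting $f$ belongs to $\mathcal F$. It agrees with $F_b$ at all collected points, so the runs on $f$ and on $F_b$ coincide. Thus, for every $b$, we have $F_b(\hat x)\le1$ with probability at least $2/3$. This inequality implies $b^\top\hat x\ge1/2$ and $\|\hat x\|\le2/\sqrt\lambda$, and hence
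\begin{equation}
\label{eq:angle}
(b^\top\hat x)^2/\|\hat x\|^2\ge\lambda/16.
\end{equation}

Now fix the seed, and draw $b$ uniformly from the unit sphere. The value $F_b(x)$ is determined by $x$ and $b^\top x$. Orthonormalize the queries and the output in order, inserting a new orthogonal vector whenever a point lies in the span already built. This gives orthonormal vectors $v_1,\ldots,v_{T+1}$, where $v_i$ is determined by the numbers $b^\top v_j$ with $j<i$. By rotational invariance, $(b^\top v_i)_i$ has the law of the first $T+1$ coordinates of $b$. The left side of \eqref{eq:angle}, read as zero if $\hat x=0$, therefore has expectation at most $(T+1)/n$. Averaging over seeds and applying Markov's inequality gives $T+1\ge n\lambda/24$. This proves \eqref{eq:lower}.

\emph{Third bound.} Put $d=100m$. We may assume $d\le n$. For each seed, let $\Pi$ project $\R^d$ orthogonally onto the image of the sampled subspace under restriction to the first $d$ coordinates. A uniform unit vector $b\in\R^d$ satisfies $\E\|\Pi b\|^2\le1/100$. Hence some $b$ satisfies $\|\Pi b\|\le1/4$ for at least $84\%$ of the seeds.

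Apply Lemma~\ref{lem:interpolation}(i), with $\zeta=1$, to the vectors $v=\Pi b/\|\Pi b\|$ of all seeds, taking any unit vector of $\R^d$ when $\Pi b=0$. Set $\varphi=\Phi-1$ in \eqref{eq:hard}. For a seed with $\|\Pi b\|\le1/4$, suppose that a point $x$ of its subspace satisfies $f(x)\le1$. Then $\|\Pi b\|\,v^\top x=b^\top x\ge1/2$, so $v^\top(x-b)\ge2-1/4$. This gives $\varphi(x-b)>1$, a contradiction. Consequently $f\notin\mathcal F$, which forces $C(r+1)>\frac12Md^{1-a}$. This proves \eqref{eq:lowerdim}.
\end{proof}

By \eqref{eq:lowerdim}, the subspace dimension in Theorem~\ref{thm:upper}(i) is optimal up to logarithmic factors among seeds of polylogarithmic length, as long as it is smaller than $n$. The other bounds determine the required seed length.

\begin{theorem}[Threshold for short seeds]
\label{thm:threshold}
Fix $a>1$, $M\ge16$, and an evaluation budget $T\ge CM^2\log^2M$. Let $r(n)$ be the least $r$ for which a $(T,r)$-algorithm solves $\mathcal F$ in dimension $n$. For all large $n$,
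\[
\begin{aligned}
c'\log n&\le r(n)\le C'\log n&&\text{if }a>2,\\
c'\log n&\le r(n)\le C'\log^5n&&\text{if }a=2,\\
c'n^{2-a}&\le r(n)\le C'n^{2-a}\log^3n&&\text{if }1<a<2,
\end{aligned}
\]
where $c',C'>0$ depend only on $a$, $M$, and $T$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}(ii) and \eqref{eq:omega}. The first inequality in \eqref{eq:lower} gives $r(n)\ge\log_2(n/(T+1))$. Once $cn>T+1$, the second gives
\[
r(n)+\log(T+2)\ge cMn^{2-a}/(T+1).
\]
\end{proof}

The lower bounds are information-theoretic. The hard objective depends on the algorithm and its generator, and its description may be exponentially long in $r$. They do not assert that a particular generator fails on a particular training loss.

\section{Conclusion}
\label{sec:conclusion}

For convex functions, pointwise Hessian decay of order $i^{-a}$ with $a>1$ forces an approximate active subspace at every center and scale, with dimension independent of $n$. For $a>2$, this structure is strong enough that general isotropic directions with a small-ball bound give a dimension-free trust-region method, and one seed of logarithmic length suffices for convex minimization to fixed accuracy. For $1<a<2$, a dimension-free evaluation count requires about $n^{2-a}$ random bits, and an explicit frame attains this bound up to logarithmic factors.

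The proofs leave three questions open. The volume estimate uses a decomposition into convex functions, and we do not know whether decay of the Hessian singular values alone gives the same structure for a general nonconvex function. The evaluation counts in Theorem~\ref{thm:upper} are not shown to be optimal in $\varepsilon$. Finally, our generators have provable limited independence. The results do not certify the particular seed formula of \cite{mpsub}, and they do not treat changing minibatches.

\end{document}
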